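# A Short Proof of the 3/2 Ratio for the Generalized, Multiple Depot Hamiltonian Path Problem with a Constant Number of Chosen Salesmen

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Generalized, Multiple Depot Hamiltonian Path Problem (GMDHPP), at most $p$ of $k$ salesmen must visit $n$ destinations along paths of least total cost. We give a short proof that the problem has a $\frac32$-approximation algorithm when $p$ is a constant and the costs are symmetric and obey the triangle inequality. The number of depots $k$ is unrestricted, but the exponent of the running time grows with $p$. The ratio was stated by Rathinam and Sengupta. We use a different algorithm, and show by an example that theirs can exceed it.

**Keywords:** Approximation algorithm, Hamiltonian path, multiple depots, $T$-join.

## I. Introduction

Rathinam and Sengupta [9] announced a $\frac32$-approximation algorithm for the GMDHPP with metric costs. In this problem there are $k$ depots with one salesman each, $n$ destinations, and a positive constant $p$. The task is to

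- select no more than $p$ salesmen,
- give each a path that starts at his depot and may end anywhere, so that every destination lies on exactly one path, and
- minimize the total cost of the paths.

For one depot, Hoogeveen [5] obtained the ratio $\frac32$ by adapting the algorithm of Christofides [2] and Serdyukov [11]. With several depots, one must partition the destinations among the salesmen as well as order them.

This paper proves the ratio $\frac32$ for every constant $p$ and arbitrary $k$ and $n$. Although [9] introduces $p$ as a constant, the running time claimed there does not depend on $p$. **We do not prove the stronger statement in which $p$ is part of the input.** As explained next, the argument of [9] does not prove it either.

### A. Review of earlier algorithms

The algorithm of [9] solves a Lagrangian dual by the ellipsoid method, takes its partition from a minimizing forest, and applies Hoogeveen's algorithm to each part. The analysis needs the dual value to equal the sum of the dual values of the parts [9, Proposition II.3]. That identity is false. The appendix gives instances with $k=p=2$ on which an admissible run of the algorithm has ratio arbitrarily close to 2.

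For constant $p$, a valid proof can be assembled from later work. One enumerates the ends of the paths and reduces the resulting Multi-Path TSP to the Traveling Salesman Problem (TSP), using the dynamic program of Traub and Vygen [12] or of Li [7]; both follow Traub, Vygen and Zenklusen [13]. These reductions lose an additive $\varepsilon$ in the ratio. To reach $\frac32$ one therefore also needs the theorem of Karlin, Klein and Oveis Gharan [6] that the TSP has a ratio below $\frac32$. This route even gives slightly less than $\frac32$, but it is long.

Among direct approaches, Xu and Rodrigues [16] obtained $\frac32$ by edge exchanges for closed tours, and some variants, with a fixed number of depots. Yang, Liu and Yu [17] obtained $\frac32+\varepsilon$ for a path problem with a fixed number of depots. When the number of salesmen is unbounded, known ratios include $1+1/\sqrt2$ for closed tours [18] and $2-1/(p+2)$ for at most $p$ paths from a common depot [15].

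### B. Our approach

We enumerate the first and last vertices of the paths. We then compute a forest and a join that corrects its degrees, together with a packing of cuts whose value is the cost of the join. There are two possibilities.

- The optimal solution crosses every cut in the packing. Then the join costs at most half the optimum.
- It avoids one of the cuts. Then that cut splits the instance into two smaller ones at no loss.

The algorithm tries the direct solution and every split, and keeps the cheapest result. Only two classical results are used, weighted matroid intersection and the Edmonds–Johnson theorem.

Several ingredients are borrowed. Forests with one depot and one terminal per tree come from [8] and [1]. Letting each salesman take either an open or a closed walk extends Hoogeveen's argument [5]. The estimate in the first case is Wolsey's [14], in dual form. Cuts from a $T$-join dual also guide the dynamic program of [13], where they serve to guess edges of the optimum. What we add is the recursion on an avoided cut.

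## II. Problem formulation

Let $D$ be the set of $k$ depots and $U$ the set of $n\ge1$ destinations. The edges of the complete graph on $V=D\cup U$ have positive, symmetric costs $C(e)$ that obey the triangle inequality. We scale rational costs to integers, call the largest one $C_{\max}$, and put $N=n+k+\log (nC_{\max})$. The optimal cost is $C^{opt}$.

Edge sets are added, and their costs counted, with multiplicity. The cut $\delta(S)$ consists of the edges with exactly one end in $S$. A *$T$-join* is an edge set whose vertices of odd degree are exactly those of $T$.

Fix $A\subseteq D$ and $B\subseteq U$ with $1\le |A|=|B|\le p$, and call the vertices of $B$ *terminals*. A set $W\subseteq A\cup U$ is *balanced* if $|W\cap A|=|W\cap B|\ge1$. For balanced $W$ we use three notions.

- A *cover* of $W$ is a partition of $W$ into paths, one starting at each depot of $W$. A path may consist of its depot alone.
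- A *linkage* of $W$ is a cover in which every path ends at a terminal. One exists because the graph is complete. Let $L(W)$ be the least cost of a linkage.
- A *paired forest* of $W$ is a forest with vertex set $W$ in which every tree has exactly one depot and exactly one terminal.

Every cover of $A\cup U$ is feasible for the GMDHPP. If $A$ and $B$ are the sets of first and last vertices of the nontrivial paths of an optimal solution, then

$$L(A\cup U)=C^{opt}.\tag{1}$$

**Proposition II.1:** A minimum cost paired forest $F$ of a balanced set $W$ can be found in polynomial time, and $C(F)\le L(W)$.

*Proof:* An edge set on $W$ is a paired forest exactly when it is a spanning tree in each of two graphs: the one obtained by identifying all depots of $W$, and the one obtained by identifying all terminals of $W$. The paired forests are thus the common bases of two graphic matroids. A minimum cost common base can be found in polynomial time ([3]; [10, Chapter 41]). The inequality holds because every linkage is a paired forest. ∎

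**Proposition II.2** (Edmonds and Johnson [4]; see [10, Chapter 29])**:** Let $G$ be a connected graph, possibly with parallel edges, with nonnegative rational costs $C$. Let $T$ be a vertex set of even size. In polynomial time one can find a $T$-join $J$, a list $\mathcal S$ of vertex sets $S$ with $|S\cap T|$ odd, and numbers $y_S>0$ such that

$$\sum_{S\in\mathcal S}y_S=C(J),\qquad \sum_{S\in\mathcal S:\ e\in\delta(S)}y_S\le C(e)\quad\text{for every edge } e.\tag{2}$$

## III. Approximation algorithm for GMDHPP

Given $A$ and $B$, the following procedure *split*$(W)$ returns a cover of a balanced set $W$.

1. Find a minimum cost paired forest $F$ of $W$. Let $a_i$ and $b_i$ be the depot and the terminal in its $i$th tree, and let $T$ be its set of odd degree vertices.
2. For each $i$, add to the complete graph on $W$ an extra edge $e_i=a_ib_i$ of cost zero, called a *free edge*. Apply Proposition II.2 to this graph and $T$, obtaining $J$, $\mathcal S$ and $y$.
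3. Convert $F+J$ into a cover of $W$ by Proposition IV.1 below. This is the first candidate.
4. For each $S\in\mathcal S$ such that both $S$ and $W\setminus S$ are balanced, take *split*$(S)\ \cup$ *split*$(W\setminus S)$ as a further candidate.
5. Return the cheapest candidate.

The full algorithm runs *split*$(A\cup U)$ for all $A\subseteq D$ and $B\subseteq U$ with $1\le|A|=|B|\le p$, and outputs the cheapest cover found.

**Theorem III.1:** For symmetric costs obeying the triangle inequality, this algorithm finds a feasible solution of the GMDHPP of cost at most $\frac32C^{opt}$ in time $N^{O(p)}$. For constant $p$, the time is polynomial in $n+k$ and $\log (nC_{\max})$.

## IV. Proof of Theorem III.1

We begin with the running time. There are at most $p(kn)^p$ pairs $(A,B)$. Apart from its recursive calls, a call of *split* takes time $N^{O(1)}$, and it makes at most $2|\mathcal S|=N^{O(1)}$ such calls. Each of these has fewer depots than its parent, since both sides of a split contain a depot. The recursion therefore has at most $p$ levels, and the total time is $N^{O(p)}$.

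**Proposition IV.1:** (Cost of the first candidate) From $F$ and $J$ one can construct in polynomial time a cover of $W$ of cost at most $C(F)+C(J)$.

*Proof:* If $e_i\in J$, let $Q_i$ be the path from $a_i$ to $b_i$ in $F$. Otherwise let $Q_i$ be the single vertex $a_i$. All degrees in $F+J$ are even. Remove the cycle $Q_i+e_i$ for each $e_i\in J$. The remaining multigraph $R$ on $W$ has even degrees and no free edges.

Every component of $R$ meets some $Q_i$. Indeed, from any vertex of the $i$th tree we can follow $F$ towards $a_i$ until we first reach $Q_i$, and none of the edges passed has been removed.

For each component of $R$, insert an Euler tour of it into one path $Q_i$ at a common vertex. This gives one walk from each depot $a_i$. Together the walks visit all of $W$, use no free edge, and cost $C(F)+C(J)$.

Now keep each depot only as the first vertex of its own walk, and keep just one occurrence of each destination. The result is a cover. By the triangle inequality, its cost is no larger. ∎

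### A. Bound on the cost of the join

**Proposition IV.2:** In each call *split*$(W)$, at least one of the following holds:

(a) $C(J)\le\frac12L(W)$.

(b) For some $S\in\mathcal S$, both $S$ and $W\setminus S$ are balanced and $L(S)+L(W\setminus S)\le L(W)$.

*Proof:* Let $P$ be a minimum cost linkage of $W$, and let $Z$ consist of $P$ and all the free edges. Each depot and each terminal lies on one edge of $P$ and one free edge, whether or not $P$ and $F$ pair them in the same way. So every vertex has degree 2 in $Z$, and $Z$ has an even number of edges in every cut.

Suppose that $Z$ meets $\delta(S)$ for every $S\in\mathcal S$. Then it does so at least twice, and (2) gives

$$L(W)=C(Z)\ \ge\ \sum_{S\in\mathcal S}y_S\,|Z\cap\delta(S)|\ \ge\ 2\sum_{S\in\mathcal S}y_S=2\,C(J).$$

This is (a).

Otherwise, $Z$ avoids $\delta(S)$ for some $S\in\mathcal S$. Each path of $P$ then lies wholly in $S$ or wholly in $W\setminus S$. Both sets are nonempty, because each contains an odd number of vertices of $T$. Hence both are balanced, and $P$ divides into a linkage of each. This gives (b). ∎

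We now show, by induction on $|W|$, that *split*$(W)$ costs at most $\frac32L(W)$. In case (a), Propositions II.1 and IV.1 bound the cost of the first candidate by

$$C(F)+C(J)\le L(W)+\tfrac12L(W).$$

In case (b), step 4 tries the set $S$. By induction, the resulting candidate costs at most

$$\tfrac32L(S)+\tfrac32L(W\setminus S)\le\tfrac32L(W).$$

Applying this to $W=A\cup U$, with $A$ and $B$ as in (1), proves Theorem III.1. ∎

## V. Appendix

The following example explains why the algorithm of [9] had to be replaced. It is not used in the proof above.

A *constrained forest* in [9] is a spanning forest with exactly one depot in each tree and at most $p$ edges at depots. For a vertex set $X$ and multipliers $\pi\ge0$, put

$$w(\pi,X)=\min_{F}\Big[C(F)+\sum_{i\in X\cap D}\pi_i(\deg_F i-1)+\sum_{i\in X\cap U}\pi_i(\deg_F i-2)\Big],$$

where $F$ ranges over the constrained forests on $X$.

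That algorithm takes a maximizer $\pi^*$ of $w(\cdot,V)$ and a forest $F^*$ attaining $w(\pi^*,V)$, with no rule for ties. Each salesman then visits the vertex set $X_i$ of his own tree. Proposition II.3 of [9] asserts that

$$\max_{\pi\ge0}w(\pi,V)=\sum_i\max_{\pi\ge0}w(\pi,X_i).\tag{3}$$

**Lemma V.1:** For every $m\ge4$ there is a metric instance with $k=p=2$, and an admissible pair $(\pi^*,F^*)$, for which (3) fails and the algorithm of [9] has ratio at least $\frac{2m}{m+1}>\frac32$.

*Proof:* Take depots $d_1,d_2$ and destinations $u,v,u_1,\dots,u_m,v_1,\dots,v_m$. Give cost 1 to $d_1u$, $d_2v$ and all edges $uu_i$, $vv_i$, $u_iv_j$. Give cost 2 to every other edge. These costs obey the triangle inequality.

Every constrained forest on $V$ has $2m+2$ edges, and the path $d_1,u,u_1,v_1,\dots,u_m,v_m,v$ uses only edges of cost 1. Hence $w(0,V)=C^{opt}=2m+2$, and $\pi^*=0$ is a maximizer by weak duality. Let $F^*$ consist of the star with centre $u$ on $X_1=\{d_1,u,u_1,\dots,u_m\}$ and the star with centre $v$ on $X_2=V\setminus X_1$. It costs $2m+2$, so it attains $w(0,V)$.

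Within $X_1$, an edge costs 1 if it contains $u$, and 2 otherwise. Setting $\pi_u=1$ and all other multipliers to zero therefore gives $w(\pi,X_1)=2(m+1)-2=2m$. The same holds for $X_2$ with $\pi_v=1$. So the right side of (3) is at least $4m$, while the left side is $2m+2$.

By weak duality, paths through $X_1$ and $X_2$ from their depots also cost at least $4m$ in total. The ratio is thus at least $4m/(2m+2)$. ∎

The faulty step is equation (40) of [9]. Restricting the minimum to forests with the same partition as $F^*$ preserves its value at $\pi^*$, but can raise it at other multipliers.
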